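# Optimal Error Floors for Fixed-Target DQN with Sampled Targets

Claude

*Autonomous unpublished manuscript*

## Abstract

Fixed-target DQN regresses onto sampled Bellman targets. Liu et al. showed that, once each target is replaced by its mean, a sharp enough soft-ℓ∞ loss frees both the error floor and the required inner-loop accuracy from the replay coverage. We ask whether any loss can do this on the sampled targets themselves. We consider every criterion that depends on the joint law of a prediction and $m$ independent targets drawn at the same state-action pair. With inherent Bellman error $\varepsilon$, target noise $\sigma$ and coverage coefficient $C$, the best possible floor is, up to a universal constant,

$$\frac{1}{1-\gamma}\min\Big\{\varepsilon\,C^{1/(2\lceil m/2\rceil)},\ \varepsilon+\sigma\Big\}.$$

For ordinary DQN ($m=1$), the better of the squared loss and the maximum loss is optimal within a factor of two. A second target does not improve the order, a third does, and $\Theta(\log C)$ targets are necessary and sufficient to remove the dependence on coverage. The lower bounds use pairs of predictors that have identical joint laws with their targets but very different worst-case errors.

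## 1 Introduction

Fixed-target DQN alternates between freezing a network and fitting the targets it generates. Liu et al. [7] studied how the fitting loss governs convergence. Let $\underline w$ be the smallest replay probability and $\varepsilon_\infty$ the inherent Bellman error. For the mean squared error (MSE), their error floor has order $\varepsilon_\infty/((1-\gamma)\sqrt{\underline w})$. For their soft-ℓ∞ loss, it tends to $O(\varepsilon_\infty/(1-\gamma))$ as the loss is sharpened, and the admissible inner-loop reduction factor $\alpha$ does not involve $\underline w$.

These guarantees concern a loss applied to the Bellman residual, whereas the algorithm applies it to sampled TD errors. For MSE the difference is an additive constant. For soft-ℓ∞ it can move the minimizer. It is therefore natural to look for a corrected loss that ignores target noise as MSE does and controls rare states as soft-ℓ∞ does.

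We show that no such loss exists. On $K^2$ equally likely states we construct two predictors. One is within $\varepsilon$ of the mean target everywhere, and the other is off by $K\varepsilon$ at one state. The pair (prediction, target) has the same distribution for both, so no loss, minibatch aggregation or temperature separates them.

The paper makes three contributions. (i) We determine the optimal error of one fitted backup, and the optimal floor of the outer loop, over all losses that use $m$ targets per state-action pair. (ii) We give a four-state linear example on which all strictly convex, smooth, even losses suffer the one-target floor from every initialization. (iii) We show that, for convex losses, a coverage-free $\alpha$ forces a bias proportional to the noise, and that logarithmically many targets remove this bias.

## 2 Background

### 2.1 Notation and Definitions

Let $\mathcal X$ be a finite set with a probability vector $w$, where $\underline w=\min_x w(x)>0$. Write $\|h\|_{p,w}=(\mathbb E_w|h|^p)^{1/p}$. For $C\ge1$, define

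$$\|h\|_C=\max\{\mathbb E_\nu|h| : \nu\text{ a probability vector},\ \nu\le Cw\}.$$

Jensen's inequality gives $\|h\|_C\le C^{1/p}\|h\|_{p,w}$. Also $\|h\|_C\le\|h\|_\infty$, with equality when $C\ge1/\underline w$.

### 2.2 Reinforcement Learning

Consider a finite MDP with discount $\gamma\in(0,1)$, state-action space $\mathcal X=\mathcal S\times\mathcal A$ and replay distribution $w$. Each $x\in\mathcal X$ generates a bounded random reward $r$ and a successor $s'$, which may be dependent. A frozen function $Q$ produces the sampled target, or *label*,

$$Y=r+\gamma\max_{a'}Q(s',a').$$

Its mean is the Bellman backup $TQ(x)$, and $Q^\star$ is the fixed point of $T$. Iterates lie in a closed class $\mathcal Z\subseteq\mathbb R^{\mathcal X}$ with inherent Bellman error $\varepsilon_\infty=\sup_{Q\in\mathcal Z}\min_{Q'\in\mathcal Z}\|Q'-TQ\|_\infty$ [9].

**Assumption 2.1.** For given $\varepsilon>0$, $\sigma\ge0$ and $C\ge1$:

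- $\varepsilon_\infty\le\varepsilon$;
- $|Y-TQ(x)|\le\sigma$ almost surely, for every $x$ and every frozen $Q\in\mathcal Z$;
- $P(s'\mid x)\le C\,w(s',a')$ for all $x,s',a'$.

The choice $C=1/\underline w$ is always valid and recovers the sup-norm setting of [7]. Pairing each successor with an action that maximizes $|Q-Q'|$ gives a distribution $\nu\le Cw$. Hence

$$\|TQ-TQ'\|_\infty\le\gamma\|Q-Q'\|_C. \tag{1}$$

A single inner loop is a *fitting problem*. It consists of $(\mathcal X,w)$, label distributions with means $\mu(x)$ and $|Y-\mu(x)|\le\sigma$, and a closed class containing a function within $\varepsilon$ of $\mu$ in sup norm.

### 2.3 Surrogate Losses on Sampled Targets

**Definition 2.2.** Draw $x\sim w$ and then $m$ independent labels $Y_1,\dots,Y_m$ at $x$. An *$m$-label surrogate* is a loss

$$\mathcal L(Q)=S\big(\mathrm{Law}(Q(x),Y_1,\dots,Y_m)\big),$$

where $S$ is an arbitrary real-valued map. It may be tuned to $\varepsilon,\sigma,C,\gamma$, and need not be convex or continuous.

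One-label surrogates include MSE, Huber losses, quantiles of the TD error, and the sampled soft-ℓ∞ loss $\beta^{-1}\log\mathbb E\cosh(\beta(Q(x)-Y_1))$. They also include the expectation of any function of an i.i.d. minibatch of prediction-label pairs. Our upper bounds use two surrogates.

**(a) Maximum loss.** The limit of the sampled soft-ℓ∞ loss as $\beta\to\infty$ is $\mathcal L_{\max}(Q)=\operatorname{ess\,sup}|Q(x)-Y_1|$.

**(b) Product loss.** For even $p$, independence of $p-1$ labels gives

$$\mathcal L_p(Q):=\mathbb E\Big[p\int_0^{Q(x)}\prod_{j=1}^{p-1}(u-Y_j)\,du\Big]=\|Q-\mu\|_{p,w}^p-\|\mu\|_{p,w}^p. \tag{2}$$

For $p=2$ this is MSE up to a constant.

Following [5, 7], a step satisfies the *$\alpha$-condition* if

$$\mathcal L(Q_{t+1})-\mathcal L^\star\le\alpha\big(\mathcal L(Q_t)-\mathcal L^\star\big), \tag{3}$$

where the labels come from $Q_t$ and $\mathcal L^\star=\min_{\mathcal Z}\mathcal L$. A run is *exact* if $\alpha=0$.

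## 3 Main Contribution

Section 3.1 identifies the optimal floor. Section 3.2 treats convex losses and the inner-loop requirement, and Section 3.3 gives the corresponding algorithm. Proofs are in Appendices A–C.

### 3.1 Optimal Floors for Surrogate Losses

Throughout, let

$$p=2\lceil m/2\rceil,\qquad A_m=\min\{C^{1/p},\ 1+\sigma/\varepsilon\}.$$

**Theorem 3.1 (One fitted backup).**

*(a) On every fitting problem, each minimizer $Q$ of $\mathcal L_p$ satisfies $\|Q-\mu\|_C\le C^{1/p}\varepsilon$. Each minimizer of $\mathcal L_{\max}$ satisfies $\|Q-\mu\|_\infty\le\varepsilon+\sigma$.*

*(b) There is a fitting problem with $|\mathcal Z|\le2$ such that every $m$-label surrogate is constant on $\mathcal Z$ and some $g\in\mathcal Z$ satisfies*

$$\|g-\mu\|_C\ge\begin{cases}\lfloor A_1\rfloor\,\varepsilon,&m=1,\\ A_m\,\varepsilon/48,&m\ge2.\end{cases}$$

For $m=1$ the two bounds differ by less than $\varepsilon$, and they coincide when $A_1$ is an integer. Interpolating between the quadratic and worst-case regimes therefore gains essentially nothing over choosing the better endpoint.

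The *floor* of a surrogate is the supremum of $\limsup_t\|Q_t-Q^\star\|_C$ over all instances satisfying Assumption 2.1 and all exact runs. We set it to $+\infty$ if some fitting problem has no minimizer. Let $R_m$ be the infimum of the floors of all $m$-label surrogates.

**Theorem 3.2 (Optimal floor).** *For all $m,\varepsilon,\sigma,C,\gamma$,*

$$\frac1{112}\cdot\frac{A_m\,\varepsilon}{1-\gamma}\ \le\ R_m\ \le\ \frac{A_m\,\varepsilon}{1-\gamma}.$$

*For $m=1$, the constant $1/112$ can be replaced by $1/2$.*

Suppose $\sigma\ge\varepsilon\sqrt C$. The inherent Bellman error is then amplified by order $C^{1/2}$ with one or two labels, $C^{1/4}$ with three or four, and so on. A floor of $\kappa\varepsilon/(1-\gamma)$ requires $m+1\ge\log C/\log(112\kappa)$. Conversely, $m\ge\log_2C$ labels give $\kappa=2$ however large the noise is.

**Remark 3.3 (Full coverage).** For odd $m$, the hard instances are uniform on at most $C$ states. Both theorems then hold in sup norm over instances with $\underline w\ge1/C$. For even $m$, the error bound in Theorem 3.1(b) holds in that setting for surrogates of the form $\mathbb E\,\ell(Q(x),Y_1,\dots,Y_m)$; see Appendix B.3.

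**Remark 3.4 (Ties).** The hard pair $f,g$ satisfies $\mathcal L(f+c)=\mathcal L(g+c)$ for every constant $c$. Unless this function of $c$ is constant near zero, there are arbitrarily small $c,c'$ for which the inaccurate function $g+c$ is the unique minimizer over $\{f+c',g+c\}$.

### 3.2 Convex Losses and the Inner Loop

The preceding lower bounds use nonconvex classes. For the usual losses, the same floor already occurs with two linear parameters. In this subsection, $E_t=\|Q_t-Q^\star\|_\infty$.

Call a loss *regular* if it is a strictly increasing function of $\mathbb E\,\Lambda(\delta_1,\dots,\delta_B)$. Here the $\delta_i$ are the TD errors of an i.i.d. minibatch, and $\Lambda$ is differentiable, strictly convex and even in each coordinate. The sampled MSE, log-cosh and soft-ℓ∞ losses are regular, as is the minibatch soft-ℓ∞ loss.

**Proposition 3.5 (A linear example).** *Let $K\ge1$, $\underline w\le1/(2(K+1)^2)$ and $\sigma\ge(K+1)\varepsilon/2$. There is a four-state MDP with smallest replay weight $\underline w$, noise at most $\sigma$, and a two-dimensional linear class with $\varepsilon_\infty\le\varepsilon$, on which every exact run with regular losses satisfies*

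$$\liminf_t E_t\ge\frac{K\varepsilon}{2(1-\gamma)}.$$

*The initialization is arbitrary, and the loss may change between outer steps.*

Thus no choice of temperatures across outer steps avoids a floor of order $\min\{\varepsilon/\sqrt{\underline w},\sigma\}/(1-\gamma)$. We next consider the admissible range of $\alpha$.

**Proposition 3.6 (Admissible $\alpha$).**

*(a) Let $\alpha\in(0,1)$, $\sigma>0$ and $K=\lceil4(1-\gamma)/\alpha\rceil+3$. Consider any $m$-label surrogate that is always convex in $Q$ and attains its minimum on $\mathbb R^{\mathcal X}$. There are an MDP with noise at most $\sigma$ and $\mathcal Z=\mathbb R^{\mathcal X}$, and a step satisfying (3), such that*

$$E_{t+1}\ge E_t+\sigma/K.$$

*Replay is uniform on at most $(6K)^{m+1}+2$ states, and on $K^2+2$ states when $m=1$.*

*(b) For even $m$, the surrogate $\big|\mathbb E\prod_{j=1}^m(Q(x)-Y_j)\big|^{1/m}$ is convex in $Q$. For any class, (3) implies*

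$$E_{t+1}\le\big(\gamma+(1+\gamma)\,\alpha\,\underline w^{-1/m}\big)E_t+\underline w^{-1/m}\varepsilon_\infty.$$

At the value $\alpha=(1-\gamma)/(2+2\gamma)$ used in [7], we have $K\le19$. With one label and at most 363 states, the error can then grow by $\sigma/19$ in an admissible step, despite Bellman completeness. For fixed $m$, ruling out such growth requires $\alpha=O((1-\gamma)\underline w^{1/(m+1)})$ as $\underline w\to0$.

By part (b), an even $m\ge\log_2(1/\underline w)$ makes every $\alpha<(1-\gamma)/(2+2\gamma)$ admissible, with no bias from noise or smoothing.

### 3.3 Algorithms

The product loss replaces the TD error in the usual update by a product of TD errors.

> **Algorithm 1: Fixed-target DQN with the product loss** (even $p$, stepsize $\eta$)
>
> 1. Freeze $Q_t=Q_\theta$.
> 2. At each inner step, draw $x\sim w$ and $p-1$ independent labels at $x$ from $Q_t$. Update
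> $$\theta\leftarrow\theta-\eta\prod_{j=1}^{p-1}\big(Q_\theta(x)-Y_j\big)\,\nabla_\theta Q_\theta(x).$$
> 3. Set $Q_{t+1}=Q_\theta$ and repeat.

The update direction is an unbiased estimate of $\nabla_\theta\mathcal L_p/p$. As in [7], the guarantees are conditional on the progress of the inner loop.

## 4 Related Works

The soft-ℓ∞ loss and the comparison of surrogates through their floors and $\alpha$-ranges are due to Liu et al. [7], building on the $\alpha$-descent condition of [5]. Their theorems are stated for the population residual, and ours do not contradict them. Propagation of $L_p$ errors with a factor $C^{1/p}$ is classical [8, 9]. Our upper bounds combine it with products of independent samples, an idea familiar from double sampling [2] and multi-observation losses [4]. Patterson et al. [11] use an auxiliary function to optimize robust losses of the Bellman residual rather than of the TD error.

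The closest work is that of Amortila, Cao and Krishnamurthy [1]. They prove that least squares amplifies sup-norm misspecification by $\sqrt C$, and they discuss failures of several other specific procedures, including aggregation and $L_\infty$ regression. Theorem 3.1 extends their least-squares bound to all surrogates at once, with the same constant up to rounding when the noise is large. It also determines the dependence on $\sigma$ and $m$. They avoid amplification by comparing pairs of candidates where they disagree, and pairwise comparison also underlies the tournament of [13]. Our lower bound shows that such comparisons cannot be replaced by any score of one candidate's predictions and labels.

Assessing a predictor through its joint law with the outcome is the verification framework of Murphy and Winkler [10]. Moment matching is a standard lower-bound tool [3, 6], and the fact that $m$ Bernoulli observations reveal only $m$ moments is central to [12]. Our construction has an extra constraint: moments must match on every level set of two predictors that share a single regression function.

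## 5 Worked Example

Take nine equally likely states. The label is 3 with probability $\mu(x)/3$ and 0 otherwise.

| state | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 |
|---|---|---|---|---|---|---|---|---|---|
| $\mu$ | 0 | 0 | 1 | 1 | 1 | 1 | 2 | 2 | 3 |
| $f$ | 1 | 1 | 0 | 0 | 0 | 2 | 1 | 1 | 2 |
| $g$ | 0 | 0 | 1 | 1 | 1 | 1 | 2 | 2 | 0 |

Both predictors take the values 0, 1, 2 on three, four and two states. For both, the sums of $\mu$ over these level sets are 3, 4 and 4. Their joint laws with the label are therefore equal, although $\|f-\mu\|_\infty=1$ and $\|g-\mu\|_\infty=3$.

In particular, the maximum TD error on an i.i.d. held-out set, the kind of diagnostic used in [7], has the same distribution for both. Three labels separate them, since $\mathcal L_4(g)-\mathcal L_4(f)=9-1=8$.

## 6 Conclusion and Limitations

With one sampled target per state-action pair, a loss must pay either for coverage or for noise. Additional targets reduce the coverage cost at the rate given by Theorem 3.2.

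Our results concern population losses and worst-case value error. Multiple labels require a simulator or repeated visits, and products of TD errors can have large variance. The lower bounds do not cover criteria that also read the state identity or a second predictor, such as the frozen network's value at $x$. For even $m$, arbitrary surrogates and coverage measured only by $\underline w$, the exponent of the floor lies between $1/(m+1)$ and $1/m$. The exact exponent in the admissible $\alpha$ also remains open.

## A Construction of Twins

Call $f$ and $g$ *$m$-twins* if $(f(x),Y_1,\dots,Y_m)$ and $(g(x),Y_1,\dots,Y_m)$ have the same law. Twins have equal loss under every $m$-label surrogate. They remain twins after a common constant is added, or after predictions and labels are rescaled together.

**Lemma A.1.** *Let $(\lambda_i)$ be finitely many integer-valued signed measures on $\{0,\dots,D\}$, not all zero, with associated levels $v_i\in\mathbb R$. Suppose each $\lambda_i$ annihilates polynomials of degree at most $m$, and $\sum_i\lambda_i=0$. Then there are $m$-twins $f,g$ on $N=\sum_i\|\lambda_i^-\|_1$ equally likely states, with labels in $\{0,D\}$, such that for all $u,v$,*

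$$\#\{\mu=u,\ f=v\}=\sum_{i:v_i=v}\lambda_i^-(u),\qquad \#\{\mu=u,\ g=v\}=\sum_{i:v_i=v}\lambda_i^+(u).$$

*Proof.* For each $u$, create $\sum_i\lambda_i^-(u)=\sum_i\lambda_i^+(u)$ states. Give them the label $D$ with probability $u/D$ and 0 otherwise. Assign $f$ and $g$ on these states with the stated multiplicities.

Fix $y\in\{0,D\}^m$. The probability of observing $y$ at a state of mean $u$ is a polynomial $\pi_y(u)$ of degree $m$. Therefore

$$\Pr(g=v,\ Y_{1:m}=y)-\Pr(f=v,\ Y_{1:m}=y)=\frac1N\sum_{i:v_i=v}\lambda_i(\pi_y)=0.\qquad\square$$

**Lemma A.2.** *Let $K\ge2$ be an integer. In each case below there are $m$-twins $f,g$ with values in $[0,K]$, on equally likely states with labels in $\{0,K\}$, such that $\|f-\mu\|_\infty\le1$.*

*(i) For $m=1$, there are $K^2$ states and $|Y-\mu|\le K-1$. Some states $x_0,x_1$ have $(\mu-g)(x_0)=K$ and $(f-\mu)(x_1)=1$.*

*(ii) For any $m$, there are at most $(6K)^{m+1}$ states, and some $x_0$ has $(\mu-g)(x_0)=K$.*

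*(iii) For even $m$ and $K\ge3$, we have $\mu-g\ge K/2$ on a set of weight at least $(16K)^{-m}$.*

*Proof.* **Step 1: Extrapolation identities.** Fix an integer $D>m$ and put $n=D-m$. Let $\Delta$ be the forward difference. For $0\le a\le n$, the polynomial interpolating $h$ at $a,\dots,a+m$ is

$$I_ah(u)=\sum_{k=0}^m\binom{u-a}{k}\Delta^kh(a).$$

Define integer-valued signed measures by

$$\rho_a(h)=h(D)-I_ah(D),\qquad\tilde\rho_a(h)=h(0)-I_ah(0),\qquad d_j(h)=\Delta^{m+1}h(j)\quad(0\le j<n).$$

All of them annihilate polynomials of degree at most $m$.

The polynomial $I_{j+1}h-I_jh$ vanishes at $j+1,\dots,j+m$. Comparing leading coefficients shows that it equals $d_j(h)\binom{u-j-1}{m}$. We telescope at $u=D$ and $u=0$, using $\rho_n=\tilde\rho_0=0$, and obtain

$$\rho_a=\sum_{j=a}^{n-1}\binom{D-1-j}{m}d_j,\qquad\tilde\rho_a=(-1)^{m+1}\sum_{j=0}^{a-1}\binom{j+m}{m}d_j. \tag{4}$$

Set $B_q=\sum_{k\le q}2^k\binom Dk$, so that $B_q\le(2eD/q)^q$ for $1\le q\le D$. By the formula for $I_a$, the negative part of $\rho_a$ lies in $[a,a+m]$ and has mass at most $B_m$. The same holds for $\tilde\rho_a$, which is the reflection of $\rho_{n-a}$.

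**Step 2: Parts (i) and (ii).** Apply Lemma A.1 to the following measures:

- $\rho_0$, at level $0$;
- $-\binom{D-1-j}{m}d_j$, at level $j+1$, for $0\le j<n$.

They sum to zero by (4). Each negative part lies within distance $m$ of its level, so $\|f-\mu\|_\infty\le m$. Since $\rho_0$ has mass $+1$ at $D$, some state has $\mu=D$ and $g=0$. The number of states is

$$N=\|\rho_0^-\|_1+2^m\binom D{m+1}\le B_{m+1}.$$

Taking $D=K(m+1)$ and dividing all values by $m+1$ proves (ii), since $2e<6$.

For (i), take $m=1$ and $D=K$, without rescaling. Then $\rho_0(h)=h(K)-Kh(1)+(K-1)h(0)$, so $N=K+2\binom K2=K^2$. The states with $\mu=0$ have $f=1$. The means are integers, and the label is deterministic when $\mu\in\{0,K\}$. Hence $|Y-\mu|\le K-1$.

**Step 3: Part (iii).** For even $m$, the two expansions in (4) have opposite signs and can be made to cancel. Take $D=Km$. At each level $a\in\{0,\dots,n\}$, use the two measures

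$$\binom{a+m-1}{m-1}\rho_a\qquad\text{and}\qquad\binom{n-a+m-1}{m-1}\tilde\rho_a.$$

The weights satisfy

$$\sum_{a=0}^{j}\binom{a+m-1}{m-1}=\binom{j+m}{m},\qquad\sum_{a=j+1}^{n}\binom{n-a+m-1}{m-1}=\binom{D-1-j}{m}.$$

By (4), the coefficient of each $d_j$ in the sum of all these measures is zero. Lemma A.1 therefore applies, and $\|f-\mu\|_\infty\le m$. Each family of weights sums to $\binom Dm$, so $N\le2\binom Dm(2eK)^m$.

If $a\le D/2$, then $a+m<D$, so $\rho_a$ has mass $+1$ at $D$. The number of states with $\mu=D$ and $g\le D/2$ is thus at least

$$\binom{D/2+m}{m}\ge2^{-m}\binom Dm.$$

Their weight is at least $\frac12(4eK)^{-m}\ge(16K)^{-m}$, because $(4/e)^m\ge2$ for $m\ge2$. Dividing all values by $m$ proves (iii). $\square$

## B Proof of Theorems 3.1 and 3.2

### B.1 Proof of Theorem 3.1

**Upper bounds.** Let $f\in\mathcal Z$ be within $\varepsilon$ of $\mu$. By (2), a minimizer $Q$ of $\mathcal L_p$ satisfies $\|Q-\mu\|_{p,w}\le\varepsilon$, so $\|Q-\mu\|_C\le C^{1/p}\varepsilon$. A minimizer $Q$ of $\mathcal L_{\max}$ satisfies

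$$\|Q-\mu\|_\infty\le\mathcal L_{\max}(Q)\le\mathcal L_{\max}(f)\le\varepsilon+\sigma.$$

**Lower bounds.** Deterministic labels with $\mathcal Z=\{\mu+\varepsilon\}$ give error $\varepsilon$. This settles the case $m=1$, $A_1<2$, and the case $m\ge2$, $A_m<48$. Otherwise, let $\mathcal Z=\{f,g\}$ consist of twins scaled by $\varepsilon$.

For $m=1$, use Lemma A.2(i) with $K=\lfloor A_1\rfloor$. Then $K^2\le C$ and $(K-1)\varepsilon\le\sigma$, and $\|g-\mu\|_C\ge K\varepsilon$.

For $m\ge2$, take $K=\lfloor A_m/16\rfloor\ge3$. Use part (ii) for odd $m$ and part (iii) for even $m$. Since $(16K)^p\le C$ and $16K\le1+\sigma/\varepsilon$, there is a set $U$ with

$$w(U)\ge1/C,\qquad\mu-g\ge K\varepsilon/2\ \text{ on }U,\qquad|Y-\mu|\le K\varepsilon\le\sigma/2. \tag{5}$$

For odd $m$ we take $U=\{x_0\}$. The distribution $\nu=w(\cdot\mid U)$ satisfies $\nu\le Cw$. As $K\ge3A_m/64$, we obtain $\|g-\mu\|_C\ge K\varepsilon/2\ge A_m\varepsilon/48$. $\square$

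### B.2 Proof of Theorem 3.2

**Step 1: Upper bound.** Both $\mathcal L_p$ and $\mathcal L_{\max}$ use at most $m$ labels. They are continuous and coercive, so minimizers exist. For the better of the two, (1) and Theorem 3.1(a) give

$$\|Q_{t+1}-Q^\star\|_C\le\gamma\|Q_t-Q^\star\|_C+A_m\varepsilon.$$

Iterating proves the upper bound.

**Step 2: From a fitting problem to an MDP.** Fix a surrogate with finite floor. Take a fitting problem with labels $Y^0$ whose class contains a function within $\varepsilon$ of $\mu+c$ for every constant $c$. Let $Q^\dagger$ be a minimizer and let $\nu\le Cw$ be a probability vector.

Define a one-action MDP in which every state moves to an independent $x'\sim\nu$ and pays $Y^0-\gamma Q^\dagger(x')$. The label generated by a frozen $Q$ is

$$Y^0+\gamma(Q-Q^\dagger)(x'). \tag{6}$$

Thus $TQ=\mu+\gamma\,\mathbb E_\nu(Q-Q^\dagger)$, which gives $\varepsilon_\infty\le\varepsilon$. The coverage condition holds because $\nu\le Cw$.

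The labels generated by $Q^\dagger$ are exactly $Y^0$, so $Q_t\equiv Q^\dagger$ is an exact run. Averaging $Q^\star=TQ^\star$ under $\nu$ gives

$$\|Q^\dagger-Q^\star\|_C\ge|\mathbb E_\nu(Q^\dagger-Q^\star)|=\frac{|\mathbb E_\nu(Q^\dagger-\mu)|}{1-\gamma}. \tag{7}$$

It remains to choose the fitting problem and to check the noise in (6).

**Step 3: Small $A_m$.** Take one state with label 0, and let $\mathcal Z$ be the odd multiples of $\varepsilon$. There is no noise, and (7) is at least $\varepsilon/(1-\gamma)$. This settles the case $m=1$, $A_1<2$, and the case $m\ge2$, $A_m<112$.

**Step 4: Large $A_m$.** Take the scaled twins of Appendix B.1 and the closed class $\mathcal Z=\{f+c,\ g+c:c\in\mathbb R\}$. Since $\mathcal L(f+c)=\mathcal L(g+c)$, there is a $c$ for which both $f+c$ and $g+c$ are minimizers.

For $m=1$,

$$(\mu-g-c)(x_0)+(f+c-\mu)(x_1)=(K+1)\varepsilon\ge A_1\varepsilon.$$

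One of the two terms is at least $A_1\varepsilon/2$. Let $Q^\dagger$ be the corresponding function and $\nu$ the corresponding point mass. Then $\nu\le Cw$ because $K^2\le C$. The successor is deterministic, so the noise in (6) is at most $\sigma$. Equation (7) gives the constant $1/2$.

For $m\ge2$, take $\nu=w(\cdot\mid U)$. By (5), we have $(K/2-1)\varepsilon\le f-g\le K\varepsilon$ on $U$. Hence one choice of $Q^\dagger\in\{f+c,g+c\}$ satisfies

$$|\mathbb E_\nu(Q^\dagger-\mu)|\ge\frac{K-2}{4}\,\varepsilon\ge\frac{A_m-48}{64}\,\varepsilon\ge\frac{A_m\varepsilon}{112},$$

where the last step uses $A_m\ge112$. For any $Q\in\mathcal Z$, the function $Q-Q^\dagger$ varies by at most $K\varepsilon$ on $U$. The noise in (6) is therefore at most $2K\varepsilon\le\sigma$, and (7) completes the proof. $\square$

### B.3 Proof for Remark 3.3

For odd $m$, the instances above are uniform on at most $C$ states.

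For even $m$ and $\mathcal L=\mathbb E\,\ell$, only the case $A_m\ge48$ needs an argument. Let $G(x)$ be the conditional expected loss of $g$ minus that of $f$ at $x$, so $\mathbb E_wG=0$. Choose $x_1$ minimizing $G$ on $U$ and $x_2$ minimizing $G$ on $\mathcal X$. Since $w(U)\ge1/C$ and $G(x_2)\le G(x_1)$,

$$\tfrac1C\,G(x_1)+\big(1-\tfrac1C\big)G(x_2)\le w(U)\,G(x_1)+(1-w(U))\,G(x_2)\le0.$$

Form a two-state problem from copies of $x_1,x_2$ with weights $1/C$ and $1-1/C$. Then $\underline w=1/C$, the function $g$ is a minimizer over $\{f,g\}$, and its error at $x_1$ is at least $A_m\varepsilon/48$. $\square$

## C Proofs for Propositions 3.5 and 3.6

### C.1 Proof of Proposition 3.5

**Setup.** There is one action, and every state moves to $z_+$. Let $\xi$ be uniform on $[-b,b]$, where $b=(K+1)\varepsilon/2\le\sigma$.

| states | weight of each | reward | feature $\phi$ |
|---|---|---|---|
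| $y_\pm$ | $1/2-\underline w$ | $\pm\varepsilon+\xi$ | $\pm1$ |
| $z_\pm$ | $\underline w$ | $0$ | $\pm K$ |

Take $\mathcal Z=\{c+\theta\phi:c,\theta\in\mathbb R\}$. Every backup is within $\varepsilon$ of a constant, so $\varepsilon_\infty\le\varepsilon$. Also $Q^\star(z_+)=0$.

**The minimizer.** Write a candidate as $\gamma Q_t(z_+)+c+\theta\phi$. The function $F(c,\theta)=\mathbb E\,\Lambda(\delta_1,\dots,\delta_B)$ is strictly convex and coercive. Exchanging $+$ with $-$ and $\xi$ with $-\xi$ shows that $F$ is even in $c$. Its minimizer therefore has $c=0$.

At $(c,\theta)=(0,\varepsilon/2)$, define

$$\psi(u)=\sum_{i=1}^B\mathbb E\,\partial_i\Lambda(\delta_1,\dots,\delta_{i-1},u,\delta_{i+1},\dots,\delta_B).$$

This function is odd and nondecreasing. Independence within the batch gives

$$\partial_\theta F(0,\varepsilon/2)=(1-2\underline w)\,\mathbb E\psi(\xi-\varepsilon/2)+2\underline wK\,\psi(K\varepsilon/2).$$

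By oddness and monotonicity,

$$\mathbb E\psi(\xi-\varepsilon/2)=-\frac1{2b}\int_{b-\varepsilon/2}^{b+\varepsilon/2}\psi(u)\,du\le-\frac{\psi(K\varepsilon/2)}{K+1}.$$

Since $2\underline w(K^2+K+1)\le1$, the derivative is nonpositive. The minimizer thus has $\theta\ge\varepsilon/2$, and

$$Q_{t+1}(z_+)\ge\gamma Q_t(z_+)+K\varepsilon/2.$$

This holds for every regular loss. Iterating proves the claim. $\square$

### C.2 Proof of Proposition 3.6

**Part (a).** Put $\tau=\sigma/K$. Take the twins of Lemma A.2(ii), or (i) if $m=1$, scaled by $\tau$. Add two states $z,o$ with label 0, and use uniform replay. Write $Y^0$ for these labels and $\mu$ for their means. Let $h$ minimize the surrogate over $\mathbb R^{\mathcal X}$.

Let $x_0$ move to $z$ and every other state move to $o$. Write $x'$ for the successor of $x$. Once $Q_t$ is chosen below, define the reward as $Y^0-\gamma Q_t(x')$. The labels generated by $Q_t$ are then $Y^0$, and the noise is at most $\sigma$ for every frozen function. With $u=Q_t-\mu$ and $e=Q_t-Q^\star$,

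$$e(x)=u(x)+\gamma e(x'),\qquad\mu(x)-Q^\star(x)=\gamma e(x'). \tag{8}$$

*Case 1: $\|h-\mu\|_\infty\ge\tau$.* Choose $Q_t=\mu$ and $Q_{t+1}=h$. Then (3) holds, $E_t=0$ and $E_{t+1}\ge\tau$.

*Case 2: $\|h-\mu\|_\infty<\tau$.* Choose $Q_t=\mu+u$, where $u(o)=0$, $\alpha u(z)=-4\tau$, and on the original states

$$\alpha u=f+2\tau-\mu-(1-\alpha)(h-\mu)\in[0,4\tau].$$

The function $f'=\alpha Q_t+(1-\alpha)h$ equals $f+2\tau$ on the original states. By convexity, it satisfies (3). Let $Q_{t+1}$ equal $g+2\tau$ on the original states and $f'$ on $\{z,o\}$. It is a twin of $f'$, so it also satisfies (3).

By (8), $e=u$ except at $x_0$, where $e(x_0)=u(x_0)-4\gamma\tau/\alpha$. Hence $E_t=4\tau/\alpha$, and

$$E_{t+1}\ge Q^\star(x_0)-Q_{t+1}(x_0)=(K-2)\tau+\gamma E_t=E_t+\Big(K-2-\frac{4(1-\gamma)}{\alpha}\Big)\tau\ge E_t+\tau.$$

**Part (b).** By independence of the labels, the surrogate equals $\|Q-TQ_t\|_{m,w}$, which is convex in $Q$. Its minimum over $\mathcal Z$ is at most $\varepsilon_\infty$, and its value at $Q_t$ is at most $(1+\gamma)E_t$. Thus (3) gives

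$$\underline w^{1/m}\|Q_{t+1}-TQ_t\|_\infty\le\alpha(1+\gamma)E_t+\varepsilon_\infty.$$

Combining this with $\|TQ_t-Q^\star\|_\infty\le\gamma E_t$ proves the claim. $\square$
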